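# Denoising mixed Hölder matrices without knowing the trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ankenman and Leeb showed that a mixed Hölder($\alpha$) matrix with $n$ entries can be recovered from Gaussian noise at the minimax rate $n^{-2\alpha/(2\alpha+1)}\log n$ when the partition trees on its rows and columns are given. Their adaptive estimator loses a further power of $\log n$. We remove the assumption that the trees are given. The minimax rate becomes $(n^{-2\alpha/(2\alpha+1)}+n^{-1/2})\log n$, and one estimator attains it for every $\alpha$. Ignorance of both the trees and the smoothness therefore costs only a constant factor exactly when $\alpha\le1/2$.

We then construct a polynomial-time estimator that needs only the data and the noise level. Its risk is at most $n^{-\beta(\alpha)+o(1)}$, where $\beta(\alpha)$ equals the known-tree exponent $2\alpha/(2\alpha+1)$ for $\alpha\le1/6$, equals $1/4$ for $1/6\le\alpha\le1/4$, and equals $2\alpha/(4\alpha+1)$ for $\alpha\ge1/4$. For every $\alpha$, no polynomial estimator of polylogarithmic degree has a better exponent.

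*Keywords:* mixed Hölder, tree metric, minimax rate, biclustering, low-degree polynomials

## 1. Introduction

We study the recovery of a matrix $f$, defined on a product $X\times Y$ with $n$ points, from the observation

$$T=f+\sigma Z. \tag{1}$$

Here $Z$ has independent standard Gaussian entries and $\sigma$ is known. We assume that $f$ is mixed Hölder with respect to some tree on $X$ and some tree on $Y$, but neither tree is revealed.

Sections 1.1–1.3 review the earlier work that bears on this problem, and Section 1.4 describes our results.

### 1.1. Estimation on known trees

Suppose the mixed Hölder($\alpha$) norm of $f$ is at most $L$, and put

$$\rho_n=\sigma^{4\alpha/(2\alpha+1)}L^{2/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}.$$

For known balanced trees, Ankenman and Leeb [1] proved that the minimax mean squared error has order $\rho_n\log n$. They also bounded the risk of tensor Haar shrinkage, which does not use $\alpha$ or $L$, by a constant times $\rho_n(\log n)^{1+2\alpha/(2\alpha+1)}$. In a known basis, model selection is a standard remedy for such a logarithmic loss [2]; see [3] for Euclidean mixed smoothness.

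A more serious restriction is that both of their estimators are built from the true trees. In applications the trees are learned from $T$ itself, and Sections 5 and 6 of [1] point out that their risk analysis does not cover this case. There are several procedures that learn the trees by alternating between rows and columns [4–6]. We know of no risk bound for them under (1).

### 1.2. Matrices with latent geometry

Unknown geometry is well understood under ordinary Hölder smoothness. For graphons, Gao, Lu and Zhou [7] found the minimax rate, which is $n^{-\alpha/(\alpha+1)}+n^{-1/2}\log n$ in terms of the number of entries. Singular value thresholding attains $n^{-\alpha/(2\alpha+1)}$ in polynomial time [8,9]. Nearest neighbor methods work instead from estimated distances between rows and between columns [10,11].

These results do not reach $\rho_n$. An ordinary Hölder matrix is approximated using one row partition and one column partition. To reach $\rho_n$, one must pair fine row partitions with coarse column partitions, and conversely, across all scales.

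### 1.3. Low-degree polynomials

A common way to gather evidence of computational hardness is to bound the risk of all estimators that are polynomials of low degree in the data. Schramm and Wein [12] reduced such bounds to estimates of cumulants. Their method was applied to graphons and biclustering by Luo and Gao [13], and to further latent models by Even, Giraud and Verzelen [14].

### 1.4. The contributions of the present paper

The table gives the exponent $\beta$ in the risk $n^{-\beta+o(1)}$.

| Smoothness | Known trees [1] | Unknown trees (Theorem 1) | Unknown trees, polynomial time (Theorem 2) |
|---|---|---|---|
| $0<\alpha\le1/6$ | $2\alpha/(2\alpha+1)$ | $2\alpha/(2\alpha+1)$ | $2\alpha/(2\alpha+1)$ |
| $1/6\le\alpha\le1/4$ | $2\alpha/(2\alpha+1)$ | $2\alpha/(2\alpha+1)$ | $1/4$ |
| $1/4\le\alpha\le1/2$ | $2\alpha/(2\alpha+1)$ | $2\alpha/(2\alpha+1)$ | $2\alpha/(4\alpha+1)$ |
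| $\alpha\ge1/2$ | $2\alpha/(2\alpha+1)$ | $1/2$ | $2\alpha/(4\alpha+1)$ |

In Section 3, Theorem 1 determines the minimax risk for unknown trees up to constants. For $\alpha\le1/2$, its estimator improves the shrinkage bound of [1] by the factor $(\log n)^{2\alpha/(2\alpha+1)}$ without being given the trees. The proof follows the approach of [2,7], and the estimator takes exponential time.

Section 4 contains the main result, Theorem 2, which gives the last column of the table. At $\alpha=1/6$, for example, the exponent is the optimal $1/4$. Our bound for singular value truncation gives $1/5$ there, and the ordinary Hölder rate gives $1/7$. The proof has two new ingredients. The first is a method for clustering rows modulo an unknown low-rank matrix, with no separation assumption. The second is an iteration that controls more and more singular values of the estimation error. Alternating between clustering and projection is an old heuristic [15], but the procedure here and its guarantee appear to be new.

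In Section 5, Theorem 3 adapts the arguments of [12–14] to show that low-degree polynomials cannot improve the last column. Appendix A proves the elementary lemmas of Section 2.

## 2. Preliminaries

Let $X$ and $Y$ have $n_X$ and $n_Y$ points. As in Theorem 2 of [1], we assume $C_0^{-1}\le n_X/n_Y\le C_0$. Put

$$n=n_Xn_Y,\qquad N=\max(n_X,n_Y),\qquad \ell=\lceil\log_2N\rceil,$$

so that $N$ is comparable to $\sqrt n$. The loss is $\|\hat f-f\|_2^2=n^{-1}\|\hat f-f\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

Constants $c,C>0$ depend only on $\alpha$, $C_0$ and the balance parameter $B$ defined below. All statements are for $n$ beyond a threshold that may also depend on $L$ and $\sigma$.

### 2.1. Trees and mixed Hölder matrices

A partition tree on $X$ is a family of nonempty subsets, called folders, any two of which are nested or disjoint. It includes $X$ and all singletons. The measure of $S\subset X$ is $\#S/n_X$. For $x\ne x'$, the distance $d_X(x,x')$ is the measure of the smallest folder containing both points.

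Fix $0<B\le1/3$. A tree is *balanced* if every child has at least $B$ times the measure of its parent. Repeated splitting into nearly equal halves gives a balanced tree on any set. Every tree allowed in [1] is balanced with $B=\min(B_L,1/3)$.

Given trees $\mathcal T_X,\mathcal T_Y$, let $\mathcal F(\mathcal T_X,\mathcal T_Y)$ be the set of matrices $f$ such that

$$|f(x,y)-f(x,y')-f(x',y)+f(x',y')|\le L\,d_X(x,x')^\alpha d_Y(y,y')^\alpha \tag{2}$$

and such that the row means and column means of $f$ are Hölder($\alpha$) with constant $L$. This is the class studied in [1]. Our parameter space is

$$\mathcal F=\bigcup\mathcal F(\mathcal T_X,\mathcal T_Y),$$

where the union runs over all pairs of balanced trees.

The *averaging projection* of a partition replaces a vector by its mean on each class. It is an orthogonal projection whose rank is the number of classes.

**Lemma 1.** *To every pair of partition trees one can associate spaces of matrices $\mathcal H_J$, $J\ge0$, with the following properties when the trees are balanced and $f\in\mathcal F(\mathcal T_X,\mathcal T_Y)$.*

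*(a) $\dim\mathcal H_J\le C(J+1)2^J$, and $\operatorname{dist}_F(f,\mathcal H_J)^2\le CnL^2(J+1)2^{-2\alpha J}$.*

*(b) For all real $K,r\ge1$ there are averaging projections $P$ on $X$ and $Q$ on $Y$, of ranks at most $K$ and $r$, such that*
$$\|(I-P)f(I-Q)\|_F^2\le nL^2(B^2Kr)^{-2\alpha}.$$

*(c) Every entry of $f$ is within $3L$ of the mean of $f$.*

Call a labeling of $X$ or $Y$ by $K$ labels *regular* if each label occupies a set of measure between $2/(3K)$ and $4/(3K)$.

**Lemma 2.** *Let $K$ be a power of two with $2\le K\le2\sqrt N$. A uniformly random labeling is regular with probability at least $1-e^{-c\sqrt N}$. If $X$ and $Y$ have regular labelings, $f(x,y)$ depends only on the labels of $x$ and $y$, and $\max|f|\le LK^{-2\alpha}/4$, then $f\in\mathcal F$.*

### 2.2. Singular values

Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of $A$, continued by zeros. Write $\|A\|=s_1(A)$, and let $[A]_r$ be a truncation of the singular value decomposition to rank at most $r$. Define

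$$\|A\|_{(r)}^2=\sum_{i\le r}s_i(A)^2,\qquad \tau_r(A)^2=\sum_{i>r}s_i(A)^2.$$

The first quantity is a norm, and $\|A\|_{(kr)}^2\le k\|A\|_{(r)}^2$ for integers $k\ge1$. The second is the Frobenius distance from $A$ to the matrices of rank at most $r$. No singular value increases when rows are deleted or when $A$ is multiplied by an orthogonal projection. We also use Weyl's inequality, $s_{i+j+1}(A+A')\le s_{i+1}(A)+s_{j+1}(A')$.

**Lemma 3.** *For matrices $A,E$ of the same size, $\|[A+E]_r-A\|_F\le\tau_r(A)+2\|E\|_{(2r)}$.*

Finally, we need two Gaussian tail bounds [16,17]. If $Z'$ is a standard Gaussian matrix with at most $p$ rows and at most $p$ columns, then for $t>0$,

$$\mathbb P(\|Z'\|>2\sqrt p+t)\le e^{-t^2/2},\qquad \mathbb P(|\chi_p^2-p|>2\sqrt{pt}+2t)\le2e^{-t}. \tag{3}$$

## 3. Matrix denoising with unknown trees

Let $\mathcal M$ be a finite family of linear spaces of matrices, and let $\Pi_{\mathcal S}$ denote orthogonal projection onto $\mathcal S$. The penalized least squares estimator is

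$$\Pi_{\hat{\mathcal S}}T,\qquad \hat{\mathcal S}\in\operatorname*{argmin}_{\mathcal S\in\mathcal M}\Big\{\|T-\Pi_{\mathcal S}T\|_F^2+8\sigma^2\dim\mathcal S\Big\}. \tag{4}$$

Define $\hat f_n$ by (4), where $\mathcal M$ consists of the spaces $\mathcal H_J$ for all pairs of partition trees and all $0\le J\le\log_2n$. This estimator does not depend on $\alpha$, $L$ or $B$.

**Theorem 1.** *For all $\alpha,L>0$ and all sufficiently large $n$,*

$$c\Big(\rho_n+\frac{\sigma^2}{\sqrt n}\Big)\log n\le\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_2^2\le\sup_{f\in\mathcal F}\mathbb E_f\|\hat f_n-f\|_2^2\le C\Big(\rho_n+\frac{\sigma^2}{\sqrt n}\Big)\log n.$$

### 3.1. Mean squared error of $\hat f_n$

We use a standard oracle inequality of the type in [2].

**Lemma 4.** *For every matrix $f$, the estimator $\hat f$ in (4) satisfies*

$$\mathbb E_f\|\hat f-f\|_F^2\le\min_{\mathcal S\in\mathcal M}\big\{3\operatorname{dist}_F(f,\mathcal S)^2+32\sigma^2\dim\mathcal S\big\}+32\sigma^2\log\#\mathcal M.$$

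**Proof.** Fix $\mathcal S\in\mathcal M$, put $g=\Pi_{\mathcal S}f$, and let

$$\Xi=\max_{\mathcal S'\in\mathcal M}\big\{\|\Pi_{\mathcal S+\mathcal S'}Z\|_F^2-2\dim\mathcal S-2\dim\mathcal S'\big\}.$$

Since $\mathbb Ee^{\chi_p^2/4}=2^{p/2}$, we have $\mathbb Ee^{\Xi/4}\le\#\mathcal M$. Jensen's inequality gives $\mathbb E\Xi\le4\log\#\mathcal M$. By the minimality in (4),

$$\|\hat f-f\|_F^2\le\|g-f\|_F^2+2\sigma\langle Z,\hat f-g\rangle_F+8\sigma^2(\dim\mathcal S-\dim\hat{\mathcal S}).$$

The middle term is at most

$$\tfrac14\|\hat f-g\|_F^2+4\sigma^2\|\Pi_{\mathcal S+\hat{\mathcal S}}Z\|_F^2\le\tfrac12\|\hat f-f\|_F^2+\tfrac12\|g-f\|_F^2+4\sigma^2\Xi+8\sigma^2(\dim\mathcal S+\dim\hat{\mathcal S}).$$

Rearrange and take expectations. □

A partition tree on at most $N$ points has fewer than $2N$ folders. It is determined by its parent map once its nonsingleton folders are numbered. There are thus at most $(2N)^{2N}$ trees on each side, and $\log\#\mathcal M\le CN\log n$. Put

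$$m_*=(nL^2/\sigma^2)^{1/(2\alpha+1)},\qquad\text{so that}\qquad nL^2m_*^{-2\alpha}=\sigma^2m_*=n\rho_n. \tag{5}$$

Apply Lemma 4 with the space $\mathcal H_J$ of the true trees, where $m_*\le2^J<2m_*$. By Lemma 1(a),

$$\mathbb E_f\|\hat f_n-f\|_F^2\le Cn\rho_n\log n+C\sigma^2N\log n.$$

This is the upper bound in Theorem 1.

If the trees are known, we may restrict $\mathcal M$ to their own spaces $\mathcal H_J$. The same argument then gives the adaptive bound $C\rho_n\log n$ for every $\alpha>0$.

### 3.2. The minimax lower bound

Theorem 2 of [1] states that for fixed balanced trees and large $n$, the minimax risk over $\mathcal F(\mathcal T_X,\mathcal T_Y)$ is at least $c\rho_n\log(L^2n/\sigma^2)$. It remains to prove the lower bound $c\sigma^2n^{-1/2}\log n$ over $\mathcal F$.

Let $K$ be the largest power of two not exceeding $N^{1/(4\alpha+2)}$. Fix a regular labeling $v$ of $Y$ by $K$ labels. For each regular labeling $u$ of $X$, set

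$$f_u(x,y)=a\,\mathbf 1\{u_x=v_y\},\qquad a^2=\frac{\sigma^2K\log K}{16n_Y}.$$

Since $K^{4\alpha+1}\log K=o(N)$, Lemma 2 shows that $f_u\in\mathcal F$ for large $n$.

At least half of the $K^{n_X}$ labelings of $X$ are regular. A Hamming ball of radius $n_X/2$ contains at most $2^{n_X}K^{n_X/2}$ labelings. Greedy selection therefore yields $M\ge K^{n_X/4}$ regular labelings, any two of which differ on at least $n_X/2$ rows. For two distinct selected labelings,

$$\frac{2a^2}{3K}\le\|f_u-f_{u'}\|_2^2\le\frac{8a^2}{3K}.$$

The Kullback–Leibler divergence between the corresponding laws of $T$ is

$$\frac{n\|f_u-f_{u'}\|_2^2}{2\sigma^2}\le\frac{n_X\log K}{12}\le\frac13\log M.$$

By Fano's inequality, the minimax risk is at least $ca^2/K\ge c\sigma^2n^{-1/2}\log n$. This completes the proof of Theorem 1. □

## 4. Simultaneous adaptation to all trees in polynomial time

Put

$$\rho_n'=\sigma^{8\alpha/(4\alpha+1)}L^{2/(4\alpha+1)}n^{-2\alpha/(4\alpha+1)}.$$

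**Theorem 2.** *There is a randomized estimator $\hat f_n^*$, whose only inputs are $T$ and $\sigma$, such that for all $\alpha,L>0$ and all sufficiently large $n$,*

$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f_n^*-f\|_2^2\le\min\Big\{e^{C\sqrt{\log n\,\log\log n}}\big(\rho_n+\sigma^2n^{-1/4}\big),\ C\rho_n'\Big\}. \tag{6}$$

*It is computed with $O(\log^4n)$ singular value decompositions of matrices of size at most $N\times N$, and $O(n^{3/2}\log^4n)$ further arithmetic operations and Gaussian draws.*

The plan is as follows. By Lemma 1(b), the rows of $f$ fall into $K$ tight clusters after an unknown matrix of rank $r$ is subtracted. Section 4.2 finds comparable clusters, given a preliminary estimate whose error is small in the norm $\|\cdot\|_{(r)}$. Section 4.3 uses the row and column clusters to produce an estimate whose error is small in $\|\cdot\|_{(br)}$, where $b$ is large. We start at $r=1$, where a noisy observation is already accurate enough. We stop when $r\ge N$, where the norm is the Frobenius norm.

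### 4.1. Independent copies and distances between rows

We use the familiar device of splitting a Gaussian observation [18]. Let $Z_1,\dots,Z_k$ be new independent standard Gaussian matrices with mean $\bar Z$. A covariance computation shows that the matrices

$$T+\sigma\sqrt k\,(Z_i-\bar Z),\qquad 1\le i\le k,$$

are independent, with mean $f$ and independent entries of variance $k\sigma^2$.

Split $T$ in this way into $T^{(1)},T^{(2)},T^{(3)}$. Then split $T^{(1)}$ into $6\ell^3$ matrices, which we call *copies*. Each copy has noise variance $\nu=18\ell^3\sigma^2$.

Write $A_x$ for row $x$ of a matrix $A$, and $A_S$ for its restriction to the rows in $S$. Let $W$ be an orthogonal projection on $\mathbb R^Y$. To *query* $W$ is to take an unused copy $T'$ and compute, for all $x\ne x'$,

$$\hat\Delta(x,x')=|(T'_x-T'_{x'})W|^2-2\nu\operatorname{rank}W,$$

where $|\cdot|$ is Euclidean length. This estimates $\Delta(x,x')=|(f_x-f_{x'})W|^2$. The projection $W$ may depend on previously used copies.

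**Lemma 5.** *If $\mathcal E\ge16\nu\ell N^{3/2}$, then with conditional probability at least $1-4N^2e^{-\ell^2}$,*

$$|\hat\Delta(x,x')-\Delta(x,x')|\le\tfrac12\Delta(x,x')+\mathcal E/N\qquad\text{for all }x\ne x'. \tag{7}$$

**Proof.** Fix a pair and let $p=\operatorname{rank}W$. Then $\hat\Delta-\Delta=2\sqrt{2\nu\Delta}\,\xi+2\nu(\chi_p^2-p)$, where $\xi$ is standard Gaussian. The first term has absolute value at most $\Delta/2+4\nu\xi^2$. Outside an event of probability $4e^{-\ell^2}$, we have $\xi^2\le2\ell^2$ and, by (3), $|\chi_p^2-p|\le2\ell\sqrt N+2\ell^2$. Since $\ell\le\sqrt N$, the error is then at most $\Delta/2+16\nu\ell\sqrt N$. Take a union bound over the pairs. □

### 4.2. Clustering modulo a matrix of low rank

Let $K\ge1$ be real and $r\ge1$ an integer. We say that $f$ is *$(K,r,\mathcal E)$-clusterable* if there is an averaging projection $P$ of rank at most $K$ with

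$$\tau_r((I-P)f)^2\le\mathcal E. \tag{8}$$

An *$(r,\mathcal E)$-pilot* is a matrix $g$ with $\|g-f\|_{(r)}^2\le\mathcal E$. Set

$$\gamma=\frac1{4\ell},\qquad \Lambda=16\ell^2\gamma^{-3}=2^{10}\ell^5.$$

The next lemma is Awerbuch's ball-growing argument [19].

**Lemma 6.** *In a graph with at most $N$ vertices, one can delete at most a fraction $\gamma$ of the vertices and partition the rest into clusters with two properties. No edge joins different clusters, and each cluster lies within graph distance $\ell/\gamma$ of one of its vertices. This takes $O(N^2)$ operations.*

**Proof.** Choose a vertex, and let $\mathcal B_h$ be the ball of radius $h$ around it. Take the first $h\ge0$ for which $\#\mathcal B_{h+1}\le(1+\gamma)\#\mathcal B_h$. Then $2^{\gamma h}\le(1+\gamma)^h\le N$, so $h\le\ell/\gamma$. Make $\mathcal B_h$ a cluster, delete $\mathcal B_{h+1}\setminus\mathcal B_h$, and repeat on the graph induced outside $\mathcal B_{h+1}$. □

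**Proposition 1.** *Let $f\in\mathcal F$ be $(K,r,\mathcal E)$-clusterable with $\mathcal E\ge L^2$, and let $g$ be an $(r,\mathcal E)$-pilot. There is a procedure with inputs $g,K,r,\mathcal E$ that makes at most $2\ell^2$ queries and returns an averaging projection $U$ on $X$. If all its queries satisfy (7), then*

$$\operatorname{rank}U\le2\ell K,\qquad \tau_R((I-U)f)^2\le72\ell\Lambda\mathcal E,\qquad\text{where }R=34\ell^2\Lambda r.$$

**Proof.** We describe a *pass* on a nonempty set $S\subset X$, which will cluster at least half of $S$. Put

$$W_1=I,\qquad E_t=36\cdot4^{\ell-t}\mathcal E,\qquad \theta_t=\frac{E_t}{\gamma\,\#S}.$$

For $t=1,\dots,\ell$, perform the following round.

1. Query $W_t$. Join distinct $x,x'\in S$ by an edge if $\hat\Delta(x,x')\le7\theta_t$.
2. Apply Lemma 6 to this graph. Let $S_t$ be the set of retained rows, and let $U_t$ be the averaging projection of the clusters on $S_t$.
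3. Put $M_t=(I-U_t)g_{S_t}W_t$. Obtain $W_{t+1}$ from $W_t$ by subtracting the orthogonal projection onto the row space of $[M_t]_{17\Lambda r}$.

The pass outputs the $\lfloor K\rfloor$ largest clusters of round $\ell$, or all of them if there are fewer.

The row space in step 3 lies in the range of $W_t$. Hence $W_{t+1}$ is an orthogonal projection, and

$$W_tW_{t+1}=W_{t+1},\qquad \|M_tW_{t+1}\|=s_{17\Lambda r+1}(M_t). \tag{9}$$

*The computed clusters are tight.* Since $\theta_t\ge\mathcal E/N$, inequality (7) shows that every pair with $\Delta\le4\theta_t$ is an edge, and that every edge has $\Delta\le16\theta_t$. In each cluster, the rows of $fW_t$ therefore lie within distance $4\sqrt{\theta_t}\,\ell/\gamma$ of one of them. The mean minimizes the sum of squared distances, so

$$\|(I-U_t)f_{S_t}W_t\|_F^2\le16\theta_t\ell^2\gamma^{-2}\#S=\Lambda E_t. \tag{10}$$

By Weyl's inequality, (10) and the pilot property,

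$$s_{17\Lambda r+1}(M_t)\le s_{16\Lambda r+1}\big((I-U_t)f_{S_t}W_t\big)+s_{r+1}(g-f)\le\sqrt{\frac{E_t}{16r}}+\sqrt{\frac{\mathcal E}r}. \tag{11}$$

*At most $K$ clusters cover half of $S$.* Fix $P$ as in (8), and call its classes the true classes. For $G\subset X$, let $P_G$ average over the intersections of the true classes with $G$. For the analysis only, we construct sets $S=G_1\supset G_2\supset\dots\supset G_{\ell+1}$ such that

$$\|(I-P_{G_t})f_{G_t}W_t\|_F^2\le E_t\qquad(1\le t\le\ell). \tag{12}$$

For $t=1$, Lemma 1(c) bounds the left side by $9nL^2\le9\cdot4^\ell\mathcal E=E_1$.

Suppose (12) holds at $t$. Let $G=G_{t+1}$ consist of those $x\in G_t\cap S_t$ whose row in $(I-P_{G_t})f_{G_t}W_t$ has squared length at most $\theta_t$. By Markov's inequality and Lemma 6,

$$\#G_{t+1}\ge\#G_t-2\gamma\,\#S. \tag{13}$$

Two points of $G$ in the same true class have $\Delta\le4\theta_t$, so they are joined by an edge. Both are retained, so they lie in the same cluster. Thus

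$$\text{the intersection of each true class with }G\text{ lies in a single cluster of round }t. \tag{14}$$

For $t<\ell$ we must bound $F=(I-P_G)f_GW_{t+1}$. Since $(I-P_G)f_G=(I-P_G)((I-P)f)_G$, condition (8) gives

$$\tau_r(F)\le\sqrt{\mathcal E}.$$

By (14), the projection $I-P_G$ annihilates $(U_tg_{S_t})_G$. Together with (9), this gives

$$F=(I-P_G)(M_tW_{t+1})_G+(I-P_G)(f-g)_GW_{t+1}.$$

It follows from (9), (11) and the pilot property that

$$\|F\|_{(r)}\le\sqrt r\,\|M_tW_{t+1}\|+\sqrt{\mathcal E}\le\tfrac14\sqrt{E_t}+2\sqrt{\mathcal E}.$$

Since $E_{t+1}=E_t/4\ge36\mathcal E$, we conclude that

$$\|F\|_F\le\|F\|_{(r)}+\tau_r(F)\le\tfrac12\sqrt{E_{t+1}}+3\sqrt{\mathcal E}\le\sqrt{E_{t+1}}.$$

This proves (12) at $t+1$.

By (13), $\#G_{\ell+1}\ge\#S/2$. By (14), this set is covered by at most $\lfloor K\rfloor$ clusters of round $\ell$. The largest $\lfloor K\rfloor$ clusters therefore contain at least half of $S$.

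*Combining the passes.* Run a pass on $X$, then on the rows not yet output, and so on, for at most $2\ell$ passes. Put any leftover rows in one additional cluster, so that the procedure is defined for all inputs. Let $U$ be the averaging projection of the resulting partition.

Under our hypotheses each pass removes at least half of the remaining rows. No rows are left over, and $\operatorname{rank}U\le2\ell K$. On the rows output by one pass, split $(I-U)f$ by multiplying on the right by $I-W_\ell$ and by $W_\ell$. The first part has rank at most $17\ell\Lambda r$. By (10), the second has squared Frobenius norm at most $36\Lambda\mathcal E$. Adding the ranks and the squared norms over the passes proves the proposition. □

### 4.3. Improving the pilot

Put $\Gamma=65^2\ell^2\Lambda$.

**Proposition 2.** *Let $f\in\mathcal F$, let $K\ge\sqrt N$, and let $b\ge2$ be an integer. Suppose that $f$ and $f^\top$ are both $(K,r,\mathcal E)$-clusterable, where*

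$$\mathcal E\ge\max\{L^2,\ 16\nu\ell N^{3/2},\ 16\nu\ell\,bKr\}.$$

*From an $(r,\mathcal E)$-pilot $g$ and $4\ell^2+1$ unused copies, one can compute a matrix $g^+$ that is a $(br,\Gamma\mathcal E)$-pilot with conditional probability at least $1-N^{-4}$.*

**Proof.** Apply Proposition 1 to the rows and to the columns, obtaining projections $U$ and $V$. Take one more copy $T'=f+\sqrt\nu Z'$ and define

$$g^+=[g-UgV]_{2R}+UT'V. \tag{15}$$

Suppose that all queries satisfy (7). The matrix

$$A=f-UfV=(I-U)f+Uf(I-V)$$

then has $\tau_{2R}(A)\le2\sqrt{72\ell\Lambda\mathcal E}$. Moreover $g-UgV=A+E$ with $E=(g-f)-U(g-f)V$, and

$$\|E\|_{(4R)}\le2\|g-f\|_{(4R)}\le2\sqrt{136\,\ell^2\Lambda\mathcal E}.$$

Lemma 3 gives

$$\|[g-UgV]_{2R}-A\|_F\le(2\sqrt{72}+4\sqrt{136})\,\ell\sqrt{\Lambda\mathcal E}\le64\,\ell\sqrt{\Lambda\mathcal E}.$$

The projections $U,V$ have rank at most $2\ell K$ and are independent of $Z'$. By (3), $\|UZ'V\|\le3\sqrt{2\ell K}$ except with probability $e^{-\ell K}$. When this bound holds,

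$$\|\sqrt\nu\,UZ'V\|_{(br)}^2\le18\nu\ell\,bKr\le2\mathcal E.$$

Since $g^+-f=([g-UgV]_{2R}-A)+\sqrt\nu\,UZ'V$, we obtain $\|g^+-f\|_{(br)}\le65\,\ell\sqrt{\Lambda\mathcal E}$. By Lemma 5, the total failure probability is at most $16\ell^2N^2e^{-\ell^2}+e^{-\ell K}$, which is below $N^{-4}$ for large $n$. □

### 4.4. Mean squared error of $\hat f_n^*$

We now define the estimator. Put

$$b=\big\lceil e^{\sqrt{\log N\log\log N}}\big\rceil,\qquad q=\lceil\log_bN\rceil\le\ell.$$

For each power of two $m\in[N^{3/2},N^2]$, set

$$r_i=b^i,\qquad K_i=m/r_i,\qquad \mathcal E_i=16\nu\ell\,bm\,\Gamma^i.$$

Let $g_0$ be a copy. For $0\le i<q$, compute $g_{i+1}$ from $g_i$ by (15), with parameters $K_i,r_i,\mathcal E_i$. The final matrix $g_q$ is a *candidate*. One run uses at most $1+q(4\ell^2+1)\le6\ell^3$ copies, and runs with different $m$ may share the same copies.

We also take as candidates the matrices $[T^{(2)}]_{2r}$, for powers of two $r\le N$. There are $O(\ell)$ candidates in all.

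Finally, let $\hat f_n^*$ be the estimator (4) applied to $T^{(3)}$, with $3\sigma^2$ in place of $\sigma^2$. The family $\mathcal M$ consists of the span of each candidate and the space of all matrices.

**Proof of Theorem 2.** There are $O(\ell)$ runs, each with $O(\ell^3)$ rounds. A round takes one singular value decomposition and $O(N^3)$ other operations. This gives the stated cost.

The candidates are independent of $T^{(3)}$. Conditionally on them, Lemma 4 bounds the expectation of $\|\hat f_n^*-f\|_F^2$ by

$$\min\Big\{3\min_{h\text{ a candidate}}\|h-f\|_F^2+C\sigma^2\log\ell,\ \ C\sigma^2n\Big\}. \tag{16}$$

For the first bound in (6), let $m$ be the least power of two with $m\ge\max\{N^{3/2},B^{-2}m_*\}$. For large $n$ we have $m\le N^2$ and $\mathcal E_0\ge L^2$. For $i<q$ we have $r_i<N$, and so $K_i\ge\sqrt N$. Take $P,Q$ from Lemma 1(b) with ranks at most $K_i,r_i$. Since $(I-P)fQ$ has rank at most $r_i$, equation (5) gives

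$$\tau_{r_i}((I-P)f)^2\le nL^2(B^2m)^{-2\alpha}\le\sigma^2m_*\le\mathcal E_i.$$

The same argument applies to $f^\top$. The hypotheses of Proposition 2 on $f$ thus hold at every stage.

By (3), $\|g_0-f\|^2\le9\nu N\le\mathcal E_0$ except with probability $e^{-N/2}$. In that case $g_0$ is a $(1,\mathcal E_0)$-pilot. By induction, $g_q$ is an $(r_q,\mathcal E_q)$-pilot with probability at least $1-N^{-3}$. Since $r_q\ge N$ and $q\log\Gamma=O(\sqrt{\log N\log\log N})$, on this event

$$\|g_q-f\|_F^2\le16\nu\ell\,bm\,\Gamma^q\le e^{C\sqrt{\log n\log\log n}}\,\sigma^2m.$$

By the second entry in (16), the complementary event contributes at most $C\sigma^2nN^{-3}\le C\sigma^2$ to the expected squared Frobenius error. As $\sigma^2m/n\le C(\rho_n+\sigma^2n^{-1/4})$, the first bound in (6) follows.

For the second bound, apply Lemma 1(b) with $K=r$. The matrix $f-(I-P)f(I-Q)=Pf+(I-P)fQ$ has rank at most $2r$, so $\tau_{2r}(f)^2\le CnL^2r^{-4\alpha}$. Lemma 3 and (3) give

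$$\mathbb E_f\|[T^{(2)}]_{2r}-f\|_F^2\le C(nL^2r^{-4\alpha}+\sigma^2rN).$$

Choose $r$ within a factor of two of $(NL^2/\sigma^2)^{1/(4\alpha+1)}$. The right side is then at most $Cn\rho_n'$, and (16) completes the proof. □

## 5. The low-degree lower bound

An estimator has *degree at most $D$* if each of its entries is a polynomial of degree at most $D$ in the entries of $T$.

**Theorem 3.** *For all $\alpha,L>0$, all sufficiently large $n$ and all integers $1\le D\le n^{1/8}$, every estimator $\hat f$ of degree at most $D$ satisfies*

$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_2^2\ge c\rho_n\log n+cD^{-4}\min\{\sigma^2n^{-1/4},\rho_n'\}.$$

When $D=n^{o(1)}$, this matches (6) up to a factor $n^{o(1)}$ for every $\alpha$. The second term comes from the biclustering barrier of [13,14]. We give a direct proof because the bound must be transferred to $\mathcal F$. It rests on the following result of Schramm and Wein [12, Fact 1.1, Theorem 2.2 and Section 2.5].

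**Lemma 7.** *Let $\xi=(\xi_i)$ be a bounded random vector, and let $Z$ be an independent standard Gaussian vector. For every index $i_0$ and every polynomial $p$ of degree at most $D$,*

$$\mathbb E\big(p(\xi+Z)-\xi_{i_0}\big)^2\ge\mathbb E\xi_{i_0}^2-\sum\kappa(\xi_{i_0},\xi_{i_1},\dots,\xi_{i_d})^2.$$

*Here $\kappa$ is the joint cumulant, and the sum runs over all multisets $\{i_1,\dots,i_d\}$ with $0\le d\le D$.*

**Proof of Theorem 3.** By Theorem 1, it suffices to prove the second term. Let $K=2^k$ be the largest power of two not exceeding

$$\min\big\{\sqrt N,\ (NL^2/\sigma^2)^{1/(4\alpha+1)}\big\}.$$

Give each $z\in X\sqcup Y$ an independent uniform label $(\varepsilon_z,u_z)\in\{\pm1\}\times\mathbb F_2^k$. Define $f=\sigma\xi$ by

$$\xi(x,y)=\lambda\,\varepsilon_x\varepsilon_y(-1)^{u_x\cdot u_y},\qquad \lambda^2=\frac{2^{-4-4\alpha}K}{N(D+1)^4}.$$

Then $\sigma\lambda\le L(2K)^{-2\alpha}/4$. Lemma 2, with $2K$ labels, gives $\mathbb P(f\notin\mathcal F)\le2e^{-c\sqrt N}$.

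*Moments.* Regard a multiset $H$ of $j$ matrix entries as a bipartite multigraph with $j$ edges and no isolated vertices. Let $A_H$ be its biadjacency matrix and $M_H$ its vertex–edge incidence matrix, both over $\mathbb F_2$.

Averaging over the signs shows that $\mathbb E\prod_{(x,y)\in H}\xi(x,y)$ vanishes unless all degrees are even. If they are even, averaging over each of the $k$ coordinates of the $u_z$ shows that this moment equals $\lambda^jK^{-\operatorname{rank}A_H}$. In that case

$$M_HM_H^\top=\begin{pmatrix}0&A_H\\A_H^\top&0\end{pmatrix},$$

and Sylvester's rank inequality gives

$$\operatorname{rank}A_H\ge\operatorname{rank}M_H-j/2. \tag{17}$$

*Cumulants.* The joint cumulant of the entries in $H$ is

$$\kappa_H=\sum_\pi(-1)^{\#\pi-1}(\#\pi-1)!\prod_{H'\in\pi}\mathbb E\prod_{(x,y)\in H'}\xi(x,y),$$

where $\pi$ runs over the partitions of the $j$ edges. It vanishes if some degree is odd. By independence, it also vanishes if $H$ is disconnected.

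In the remaining case $H$ has $v$ vertices with $2\le v\le j$. For each $\pi$,

$$\sum_{H'\in\pi}\operatorname{rank}M_{H'}\ge\operatorname{rank}M_H=v-1.$$

Apply (17) to each part of a partition with nonzero contribution, and use $\sum_\pi(\#\pi-1)!\le j^j$. This gives

$$\kappa_H^2\le j^{2j}\lambda^{2j}K^{j-2v+2}.$$

At most $(2N)^{v-2}j^{2j-2}$ such multigraphs with $j$ edges and $v$ vertices contain a given edge. Since $K^2\le N$ and $v\le j$,

$$N^{v-2}K^{j-2v+2}=K^{j-2}(N/K^2)^{v-2}\le(N/K)^{j-2}.$$

The sum in Lemma 7 is therefore at most

$$\lambda^4\sum_{j=2}^{D+1}j^{4j-1}\Big(\frac{2\lambda^2N}K\Big)^{j-2}\le\lambda^4\sum_{j\ge2}j^7\,8^{2-j}\le C\lambda^4.$$

Fix an entry and put $h=\hat f(x,y)-f(x,y)$. Since $\lambda\to0$, Lemma 7 gives $\mathbb Eh^2\ge\sigma^2\lambda^2/2$ for large $n$.

*Restriction to $\mathcal F$.* Condition on $Z$. Then $h$ is a sum of functions that each involve at most $2D$ labels. It is thus a polynomial of degree at most $2D(k+1)$ in independent uniform signs. Bonami's lemma [20, Chapter 9] states that such a polynomial of degree $d$ satisfies $\mathbb Eh^4\le9^d(\mathbb Eh^2)^2$. By the Cauchy–Schwarz inequality,

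$$\mathbb E\big[h^2\mathbf 1\{f\notin\mathcal F\}\mid Z\big]\le9^{D(k+1)}\,\mathbb P(f\notin\mathcal F)^{1/2}\,\mathbb E[h^2\mid Z]\le\tfrac12\mathbb E[h^2\mid Z].$$

The last step holds because $D(k+1)=O(N^{1/4}\log N)$. Averaging over $Z$ and over the entries, we obtain

$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_2^2\ge\frac{\sigma^2\lambda^2}4\ge cD^{-4}\min\{\sigma^2n^{-1/4},\rho_n'\}.\qquad\square$$

## 6. Conclusion

The known-tree rate of Ankenman and Leeb survives the loss of the trees exactly when $\alpha\le1/2$. For $\alpha\le1/6$, its exponent is attained in polynomial time. For larger $\alpha$, Theorem 2 attains the best exponent that the low-degree bound allows.

The proof of Theorem 2 uses the trees only through Lemma 1(b) and (c). It therefore also covers a Euclidean mixed Hölder function on $[0,1]^2$, with $\alpha\le1$, sampled on a product of two unknown point sets. In that case intervals take the place of folders.

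Two questions remain open. First, we have not removed the factor $e^{C\sqrt{\log n\log\log n}}$ from (6), and the constants in the procedure are too large for direct practical use. Second, Theorem 3 concerns polynomial estimators only. It is evidence, not a proof, that no polynomial-time algorithm has a better exponent when $\alpha>1/6$.

## Appendix A. Estimates for trees and matrix approximation

**Proof of Lemma 1.** Part (a) is the hyperbolic cross approximation of [1,4], written in terms of averaging projections.

For $0<\epsilon\le1$, partition $X$ into the folders that are maximal among those that are singletons or have measure at most $\epsilon$. Each class has diameter at most $\epsilon$. If $\epsilon<1$, each class has a parent of measure greater than $\epsilon$, so a balanced tree gives at most $1/(B\epsilon)$ classes. If $\epsilon=1$, there is one class. These partitions are nested.

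Let $P(\epsilon)$ be the averaging projection, and define $Q(\epsilon)$ on $Y$ in the same way. Averaging (2) over $x'$ in the class of $x$ and $y'$ in the class of $y$ gives the entrywise bound

$$|(I-P(\epsilon))f(I-Q(\epsilon'))|\le L(\epsilon\epsilon')^\alpha. \tag{A.1}$$

The conditions on the row and column means give, again entrywise,

$$|(I-P(\epsilon))fQ(1)|\le L\epsilon^\alpha,\qquad |P(1)f(I-Q(\epsilon))|\le L\epsilon^\alpha. \tag{A.2}$$

Part (b) is (A.1) with $\epsilon=\min\{1,1/(BK)\}$ and $\epsilon'=\min\{1,1/(Br)\}$. Part (c) follows by adding the three bounds with $\epsilon=\epsilon'=1$.

For (a), put $P_0=P(1)$ and $P_j=P(2^{-j})-P(2^{1-j})$ for $j\ge1$. These are mutually orthogonal projections with sum $I$. Define $Q_k$ likewise, and let $\mathcal H_J$ be the span of all matrices $P_jAQ_k$ with $j+k\le J$. Then

$$\dim\mathcal H_J\le B^{-2}\sum_{j+k\le J}2^{j+k}\le C(J+1)2^J.$$

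For $j\ge1$ we have $P_j=P_j(I-P(2^{1-j}))$, and similarly for $Q_k$. Hence (A.1) and (A.2) give $\|P_jfQ_k\|_F^2\le CnL^22^{-2\alpha(j+k)}$ whenever $j+k>0$. These pieces are orthogonal, and summing over $j+k>J$ proves (a). □

**Proof of Lemma 2.** By the Chernoff bound, a random labeling of $X$ is irregular with probability at most $2K\exp(-n_X/(27K))\le e^{-c\sqrt N}$. The same holds for $Y$.

Given a regular labeling, place its $K$ classes at the leaves of a complete binary tree. Two siblings contain equally many classes, so their measures differ by a factor of at most two. Continue inside each class by splitting into nearly equal halves. Every child then has at least one third of the measure of its parent, and points with different labels are at distance at least $1/K$.

The left side of (2) vanishes if $x,x'$ share a label or if $y,y'$ share a label. Otherwise it is at most $4\max|f|\le LK^{-2\alpha}$, so (2) holds. Two row means agree if the labels agree, and otherwise differ by at most $2\max|f|\le LK^{-\alpha}$. The column means are treated in the same way. □

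**Proof of Lemma 3.** Put $H=[A+E]_r$, $\delta=\|H-A\|_F$ and $\tau=\tau_r(A)$. Expand the inequality $\|H-A-E\|_F^2\le\|[A]_r-A-E\|_F^2$. Since $H-[A]_r$ has rank at most $2r$, this gives

$$\delta^2-\tau^2\le2\langle E,H-[A]_r\rangle_F\le2\|E\|_{(2r)}(\delta+\tau).$$

Hence $\delta\le\tau+2\|E\|_{(2r)}$. □

## References

[1] J. Ankenman, W. Leeb, Mixed Hölder matrix discovery via wavelet shrinkage and Calderón–Zygmund decompositions, Appl. Comput. Harmon. Anal. (2017), doi:10.1016/j.acha.2017.01.003.

[2] L. Birgé, P. Massart, Gaussian model selection, J. Eur. Math. Soc. 3 (2001) 203–268.

[3] N. Akakpo, Multivariate intensity estimation via hyperbolic wavelet selection, arXiv:1611.07237.

[4] M. Gavish, R.R. Coifman, Sampling, denoising and compression of matrices by coherent matrix organization, Appl. Comput. Harmon. Anal. 33 (2012) 354–369.

[5] G. Mishne, R. Talmon, I. Cohen, R.R. Coifman, Y. Kluger, Data-driven tree transforms and metrics, arXiv:1708.05768.

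[6] Y.-W.E. Lin, R.R. Coifman, G. Mishne, R. Talmon, Joint hierarchical representation learning of samples and features via informed tree-Wasserstein distance, arXiv:2501.03627.

[7] C. Gao, Y. Lu, H.H. Zhou, Rate-optimal graphon estimation, Ann. Statist. 43 (2015) 2624–2652.

[8] S. Chatterjee, Matrix estimation by universal singular value thresholding, Ann. Statist. 43 (2015) 177–214.

[9] J. Xu, Rates of convergence of spectral methods for graphon estimation, in: Proceedings of the 35th International Conference on Machine Learning, 2018.

[10] Y. Li, D. Shah, D. Song, C.L. Yu, Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model, arXiv:1705.04867.

[11] T. Sadhukhan, M. Paul, R. Dwivedi, Two-sided nearest neighbors: an adaptive and minimax optimal procedure for matrix completion, arXiv:2411.12965.

[12] T. Schramm, A.S. Wein, Computational barriers to estimation from low-degree polynomials, Ann. Statist. 50 (2022), arXiv:2008.02269.

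[13] Y. Luo, C. Gao, Computational lower bounds for graphon estimation via low-degree polynomials, arXiv:2308.15728.

[14] B. Even, C. Giraud, N. Verzelen, Computational lower bounds in latent models: clustering, sparse-clustering, biclustering, arXiv:2506.13647.

[15] M. Vichi, H.A.L. Kiers, Factorial k-means analysis for two-way data, Comput. Statist. Data Anal. 37 (2001) 49–64.

[16] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, 2001, pp. 317–366.

[17] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000) 1302–1338.

[18] A. Nemirovski, Topics in non-parametric statistics, in: Lecture Notes in Math., vol. 1738, Springer, 2000.

[19] B. Awerbuch, Complexity of network synchronization, J. ACM 32 (1985) 804–823.

[20] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.
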